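# The regular ω-tree languages in $\Delta^0_2$ are learnable from membership and equivalence queries in polynomial time

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Angluin [3] showed that Saoudi and Yokomori's algorithm for learning safety ω-languages [19] is incorrect, and that the error affects later work on bi-ω-languages [21] and probably on ω-tree languages [10]. For ω-words she gave an efficient replacement, covering the class $\mathrm{DBW}\cap\mathrm{DCW}$. For bi-ω-words and ω-trees she gave identification by enumeration, with no resource bounds.

Her replacement, like the algorithm of Maler and Pnueli [13] and its recent improvement [1], rests on a theorem of Staiger [20]: a language in $\mathrm{DBW}\cap\mathrm{DCW}$ is recognized by the automaton of its own right congruence. These are exactly the regular ω-languages in the Borel class $\Delta^0_2$ [12].

For trees, Bojańczyk, Cavallari, Place and Skrzypczak give a decidable algebraic characterization of this class [8]. However, we know of no counterpart of Staiger's theorem, and of no efficient learning algorithm even for safety languages. The closest result is due to Angluin, Antonopoulos and Fisman [4], who learn the *derived* languages "every path is in $U$" for $U\in\mathrm{DBW}\cap\mathrm{DCW}$. Derived languages cannot relate different paths, and do not include "some node is labeled $a$".

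We prove that all regular ω-tree languages in $\Delta^0_2$ are learnable from membership and equivalence queries in deterministic polynomial time. The class contains all regular safety languages and is closed under Boolean operations. It is also identifiable from positive data and membership queries, with polynomial update time and polynomially many changes of conjecture. Both results depend on an extension of Staiger's theorem to trees.

We measure a language by the rank of its Hankel matrix over $\mathrm{GF}(2)$. This is at most the number of states of any deterministic or unambiguous automaton for it. The result therefore adds something even for ω-words, where the rank can be exponentially smaller than the measure used in [1, 3, 13]. It is also never larger than the dimension of the mod 2 multiplicity automata for ω-languages studied in [5]. In Appendix A we show that, for this measure, the main theorem fails for both of the next Borel classes. We also derive a learning algorithm for bi-ω-languages in $\Delta^0_2$, including all sofic shifts.

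The results have three limitations. Hypotheses are a new kind of acceptor, rather than parity automata; they denote regular languages and have a polynomial time membership test. Some derived languages lie outside $\Delta^0_2$, so our class and that of [4] are incomparable. For positive data we bound the number of examples in a characteristic sample, but not their total size as [3] does.

Our observation tables are those used to learn multiplicity automata on finite words and trees [7, 9, 14]. The plan of resolving acceptance conflicts by further membership queries comes from [13], and the study of types that occur arbitrarily close to a given tree is central to [8]. The new ingredients are an acceptance condition consisting of one vector space, and a rank argument that bounds the work needed to resolve a conflict.

## 2 Preliminaries

Fix a finite alphabet $\Sigma$ and an arity $d\ge1$. The degrees of our polynomial bounds may depend on $d$. A **tree** is a map $\{1,\dots,d\}^*\to\Sigma$; for $d=1$ this is an ω-word. We write $a(t_1,\dots,t_d)$ for the tree with root label $a$ and immediate subtrees $t_1,\dots,t_d$. A tree is **regular** if it has finitely many distinct subtrees. It is then represented by a finite rooted graph, whose size is its number of vertices.

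A set of trees is a **regular language** if a nondeterministic parity tree automaton recognizes it, or equivalently if it is definable in monadic second-order logic. Regular languages are closed under Boolean operations, and each nonempty one contains a regular tree [16, 17]. Hence regular languages with the same regular members are equal.

An **elementary context** has the form $a(t_1,\dots,\Box,\dots,t_d)$, with one hole $\Box$ and $d-1$ side trees. A **context** is a finite composition of elementary contexts; the empty composition is $\Box$. Juxtaposition, as in $Ct$ or $CD$, denotes substitution into the hole. For a context $z\ne\Box$, the tree $z^\omega$ is the unique solution of $z^\omega=zz^\omega$. A context **follows $t$ to depth $k$** if its hole has depth at least $k$ and it agrees with $t$ at all nodes of depth less than $k$.

All vector spaces are over $\mathbb F=\mathrm{GF}(2)$, and angle brackets denote linear span.

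### 2.1 The class $\Delta^0_2$

Trees form a compact metric space in which two trees are close if they agree to a large depth. A set is in $\Delta^0_2$ if it and its complement are both countable unions of closed sets. This class contains the closed sets, that is, the safety languages. It is closed under Boolean operations and continuous preimages.

Given a language $L$ and a context $C$, let $\chi_C(t)$ be $1$ if $Ct\in L$ and $0$ otherwise. We define $\mathit{size}(L)$ to be the rank over $\mathbb F$ of the Hankel matrix $(\chi_C(t))_{C,t}$.

Suppose a parity automaton recognizes $L$. The column of $t$ depends only on the set of states from which $t$ is accepted. Thus $\mathit{size}(L)$ is finite, and every column is the column of a regular tree. If the automaton is unambiguous, at most one state can occur at the hole in an accepting run on $Ct$. The matrix is then a sum of matrices of rank at most one, one for each state, so $\mathit{size}(L)$ is at most the number of states.

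For example, consider the ω-words over $\{0,1,\#\}$ in which the first $\#$ occurs exactly $k$ positions after a $1$. This open language has size at most $k+2$, while its right congruence has at least $2^k$ classes. Under standard cryptographic assumptions, a bound in terms of general nondeterministic automata is not achievable with efficiently testable hypotheses, even for finite words [6].

### 2.2 Positive data and queries

A **membership query** asks whether a given regular tree is in the target $L$. An **equivalence query** proposes an acceptor $M$. The answer is "yes" if $L(M)=L$, and otherwise an arbitrary regular tree on which the two languages differ [2]. A learner runs in polynomial time if, at every moment, its running time is polynomial in $\mathit{size}(L)$ and the size of the largest counterexample so far. A **restricted subset query** asks whether a given tree automaton accepts only members of $L$.

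A **positive presentation** of a nonempty language $L$ lists its regular members in any order, possibly with repetitions. After each example the learner may ask queries, and then outputs a conjecture. It **identifies $L$ in the limit** if on every presentation the conjectures are eventually constant and correct. As in Pitt [15], we count the time per update and the number of changes of conjecture. As in [3], the update time may depend polynomially on $\mathit{size}(L)$ as well as on the total size of the examples seen.

### 2.3 Linear acceptors

An **algebra** consists of a finite-dimensional space $V$, a multilinear map $\delta_a:V^d\to V$ for each $a\in\Sigma$, and a nonzero functional $\mathbf 1\in V^*$ such that
$$\mathbf 1(\delta_a(x_1,\dots,x_d))=\mathbf 1(x_1)\cdots\mathbf 1(x_d).$$

An **elementary map** is obtained by fixing all but one argument of some $\delta_a$. Let $\mathcal A\subseteq\mathrm{End}(V)$ be the span of all products of elementary maps, including the identity. For $\varphi\in V^*$ and $g\in\mathcal A$ we write $\varphi g$ for $\varphi\circ g$. A subspace $W\subseteq V^*$ is **invariant** if $W\mathcal A\subseteq W$. The subspace $\langle\mathbf 1\rangle$ is invariant.

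For a tree $t$, let $P_{t,k}:V^{d^k}\to V$ be the multilinear map that evaluates the top $k$ levels of $t$, given vectors at the nodes of depth $k$. Let $B_k(t)$ be the span of its values. Let $A_k(t)$ be the span of the maps
$$x\mapsto P_{t,k}(y_1,\dots,gx,\dots,y_{d^k}),$$
where $g\in\mathcal A$, the $y_j$ range over $V$, and $gx$ may occupy any position. Equivalently, $B_0(t)=V$, $A_0(t)=\mathcal A$, and for $t=a(t_1,\dots,t_d)$,
$$
\begin{aligned}
B_{k+1}(t)&=\langle\,\delta_a(y_1,\dots,y_d): y_j\in B_k(t_j)\,\rangle,\\
A_{k+1}(t)&=\langle\,x\mapsto\delta_a(y_1,\dots,y_{i-1},gx,y_{i+1},\dots,y_d): i\le d,\ g\in A_k(t_i),\ y_j\in B_k(t_j)\,\rangle.
\end{aligned}\tag{1}
$$
Both sequences decrease with $k$, so they are eventually constant. Let $A(t)$ be the final value of $A_k(t)$.

A **linear acceptor** $M$ is an algebra together with a functional $\alpha\in V^*$ and a subspace $R\subseteq V\otimes\mathrm{End}(V)$. Put
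$$Z(t)=\{x\in V: x\otimes g\in R\text{ for all }g\in A(t)\}.$$
Let $K_0(t)=V$, and for $t=a(t_1,\dots,t_d)$ let
$$K_{k+1}(t)=Z(t)\cap\langle\,\delta_a(x_1,\dots,x_d):x_j\in K_k(t_j)\,\rangle.\tag{2}$$
These subspaces also decrease, to a final value $K(t)$. The acceptor **accepts** $t$ if $\alpha(x)=1$ for some $x\in K(t)$.

Informally, $K(t)$ is the space of candidates for the value of $t$. The maps $\delta_a$ impose local consistency, and $R$ specifies which values are compatible with the behavior of a tree at infinite depth.

## 3 Learnability of the regular languages in $\Delta^0_2$

This section proves the following two theorems.

**Theorem 1.** *There is a deterministic polynomial time algorithm that learns every regular ω-tree language $L\in\Delta^0_2$ from membership and equivalence queries. Its hypotheses are linear acceptors of dimension at most $\mathit{size}(L)+1$, and it asks $O((\mathit{size}(L)+1)^4)$ equivalence queries.*

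**Theorem 2.** *There is an algorithm that identifies every nonempty regular ω-tree language $L\in\Delta^0_2$ in the limit from positive data and membership queries, with polynomial update time and $O(\mathit{size}(L)^4)$ changes of conjecture. Moreover, there is a set of $O(\mathit{size}(L)^3)$ positive examples such that the conjecture is correct and final once they have all appeared.*

The singleton of a regular tree is recognized by a deterministic safety automaton built from its graph. So the simulation used in [3] applies to trees.

**Corollary 3.** *Theorem 2 also holds with restricted subset queries in place of membership queries.*

We first check that linear acceptors are reasonable hypotheses.

**Lemma 4.** *Let $M$ be a linear acceptor of dimension $n$.*

1. *If $t$ has at most $m$ distinct subtrees, then $A_k(t)=A(t)$ for all $k\ge2mn^2$.*
2. *Given $M$ and a regular tree $t$, the spaces $A(t)$ and $K(t)$ can be computed in polynomial time.*
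3. *$L(M)$ is a regular language.*

*Proof.* By (1), the spaces $B_k(s)$ and $A_k(s)$, for all subtrees $s$ of $t$, determine the corresponding spaces for $k+1$. Once a step changes nothing, no later step does. Their total dimension is initially at most $m(n+n^2)$, which proves part 1. Likewise the spaces $K_k(s)$ stabilize within $mn$ steps. By multilinearity each step can be carried out on bases, and $Z(s)$ is the solution space of a linear system. This proves part 2.

There are only finitely many subspaces of $V$ and of $\mathcal A$. The final values of $(B_k,A_k)$ label the nodes of any tree with a solution of the local equations obtained by dropping the indices from (1). By monotonicity, this labeling contains every other solution. It is therefore definable in monadic second-order logic, as the greatest solution. The labeling by $Z$ is a function of it, and $K$ is definable in the same way from (2). □

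### 3.1 The canonical acceptor

Let $S$ be a set of trees closed under taking subtrees. A **run** of an algebra on $S$ is a map $\lambda:S\to V$ such that $\mathbf 1(\lambda(s))=1$ and
$$\lambda(s)=\delta_a(\lambda(s_1),\dots,\lambda(s_d))$$
for every $s=a(s_1,\dots,s_d)\in S$. For a given run and $S'\subseteq S$, put
$$R(S')=\langle\,\lambda(s)\otimes g:s\in S',\ g\in A(s)\,\rangle.$$

Let $W$ be an invariant subspace containing $\mathbf 1$, and let $\varphi\in V^*$.

- A tree $t$ is **live for $\varphi$ over $W$** if $\varphi A(t)\not\subseteq W$.
- The functional $\varphi$ is **settled over $W$** if $\varphi(\lambda(s))=0$ for every $s\in S$ that is live for $\varphi$ over $W$.

Adding $\mathbf 1$ to $\varphi$ does not change which trees are live. A **stratification** of the run is a chain of invariant subspaces
$$\langle\mathbf 1\rangle=W_0\subset W_1\subset\dots\subset W_h=V^*$$
in which each $W_i$ is spanned by $W_{i-1}$ together with functionals settled over $W_{i-1}$. This replaces the condition (SCC) of [3], which gives the same verdict to all words that never leave a component.

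**Lemma 5.** *Let $M$ be a linear acceptor and $\lambda$ a run of its algebra on $S$.*

1. *If $S'\subseteq S$ is closed under subtrees and $R(S')\subseteq R$, then $\lambda(s)\in K(s)$ for all $s\in S'$.*
2. *If $\lambda$ has a stratification and $R\subseteq R(S)$, then $K(s)\subseteq\{0,\lambda(s)\}$ for all $s\in S$.*

*Proof.* In part 1 we have $\lambda(s)\in Z(s)$ for all $s\in S'$, so $\lambda(s)\in K_k(s)$ by induction on $k$.

For part 2 we prove by induction on $i$ that
$$\varphi(x)=\mathbf 1(x)\,\varphi(\lambda(s))\qquad\text{for all }\varphi\in W_i,\ s\in S,\ x\in K(s).\tag{3}$$
For $i=h$ this says that $x=\mathbf 1(x)\lambda(s)$, as required. The case $i=0$ is immediate. Let $i\ge1$ and $W=W_{i-1}$. Since (3) is linear in $\varphi$, we may assume that $\varphi$ is settled over $W$.

Suppose first that $s$ is live for $\varphi$ over $W$. Choose $g\in A(s)$ with $\varphi g\notin W$, and a vector $y$ annihilated by $W$ with $\varphi(gy)=1$. Define a linear form on $V\otimes\mathrm{End}(V)$ by
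$$\Lambda(x'\otimes g')=\varphi(x')\,\varphi(g'y).$$
Consider a generator $\lambda(s')\otimes g'$ of $R(S)$. If $\varphi(g'y)\neq0$, then $\varphi g'\notin W$, so $s'$ is live and $\varphi(\lambda(s'))=0$. Thus $\Lambda$ vanishes on $R(S)$, and hence on $R$. For $x\in K(s)\subseteq Z(s)$ we obtain $\varphi(x)=\Lambda(x\otimes g)=0$. Since also $\varphi(\lambda(s))=0$, equation (3) holds.

Suppose now that $s$ is not live. Choose $k$ with $\varphi A_k(s)\subseteq W$, and let $s_1,\dots,s_N$ be the subtrees of $s$ at depth $k$. By (2), every element of $K(s)$ is a sum of vectors
$$x=P_{s,k}(x_1,\dots,x_N),\qquad x_j\in K(s_j).$$
It suffices to verify the equation in (3) for these vectors.

With all but one argument fixed, $\varphi\circ P_{s,k}$ is a functional in $\varphi A_k(s)\subseteq W$. By the induction hypothesis, $W$ annihilates $x_j-\mathbf 1(x_j)\lambda(s_j)$. We may therefore replace each $x_j$ in turn by $\mathbf 1(x_j)\lambda(s_j)$ without changing the value of $\varphi\circ P_{s,k}$. This gives
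$$\varphi(x)=\Big(\prod_j\mathbf 1(x_j)\Big)\varphi(\lambda(s))=\mathbf 1(x)\,\varphi(\lambda(s)).\qquad\square$$

Let $L$ be any language of finite size. Let $W_L$ be the space of functions on trees spanned by the $\chi_C$ and the constant function $\mathbf 1$. From now on we write
$$r=\dim W_L\le\mathit{size}(L)+1.$$
Let $V_L$ be the dual of $W_L$, and let $\tau(t)\in V_L$ be evaluation at $t$. These vectors span $V_L$. We identify $V_L^*$ with $W_L$, so that $\varphi(\tau(t))=\varphi(t)$.

For $\varphi\in W_L$ and a context $C$, the function $\varphi C:t\mapsto\varphi(Ct)$ is again in $W_L$. Hence there is a linear map $[C]_L$ with $[C]_L\tau(t)=\tau(Ct)$. In particular, $\tau(a(t_1,\dots,t_d))$ depends linearly on each $\tau(t_j)$, and so defines a multilinear map $\delta_a$. This is the **canonical algebra** of $L$, and $\tau$ is a run of it on the set of all trees.

Because the vectors $\tau(t)$ span $V_L$, in the canonical algebra we have
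$$A_k(t)=\langle\,[C]_L: C\text{ follows }t\text{ to depth }k\,\rangle.\tag{4}$$
If $C$ follows $t$ to depth $k$, then $DC$ follows $Dt$ to depth $k$. Consequently
$$[D]_L\,A(t)\subseteq A(Dt).\tag{5}$$
So if $t$ is live for $\varphi D$ over $W$, then $Dt$ is live for $\varphi$ over $W$. It follows that, for the run $\tau$,
$$\text{if $\varphi$ is settled over $W$, then so is $\varphi D$ for every context $D$.}\tag{6}$$

**Lemma 6.** *If $L\in\Delta^0_2$ has finite size, then $\tau$ has a stratification.*

*Proof.* Let $W\neq W_L$ be invariant and contain $\mathbf 1$. It suffices to find $\psi\notin W$ settled over $W$. By (6), adjoining all the $\psi D$ to $W$ then gives the next member of the chain.

Choose $\varphi\notin W$, and let $X$ be the set of trees live for $\varphi$ over $W$. If $X$ is empty, take $\psi=\varphi$. Otherwise, note that
$$X=\bigcap_k\{t:\varphi A_k(t)\not\subseteq W\}$$
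is closed, since $A_k(t)$ depends only on the top $k$ levels of $t$.

The two level sets of $\varphi$ are Boolean combinations of continuous preimages of $L$, so they are in $\Delta^0_2$. Hence $X$ is a countable union of closed sets on each of which $\varphi$ is constant. By the Baire category theorem, there are $t_0\in X$, a depth $k$ and $c\in\mathbb F$ such that $\varphi(t)=c$ for every $t\in X$ that agrees with $t_0$ on the top $k$ levels.

By (4), some context $C$ that follows $t_0$ to depth $k$ has $\varphi C\notin W$. Put $\psi=\varphi C+c\mathbf 1\notin W$. If $t$ is live for $\psi$ over $W$, then $Ct\in X$ by (5), and $Ct$ agrees with $t_0$ on the top $k$ levels. Therefore $\psi(t)=\varphi(Ct)+c=0$. □

The **canonical acceptor** $M_L$ consists of the canonical algebra, the functional $\alpha=\chi_\Box$, and the space $R(\text{all trees})$. For $L\in\Delta^0_2$, Lemmas 5 and 6 give $K(t)=\{0,\tau(t)\}$ for every tree $t$. Together with Lemma 4, this extends Staiger's theorem to trees.

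**Theorem 7.** *If $L\in\Delta^0_2$ has finite size, then $L=L(M_L)$. In particular, an ω-tree language in $\Delta^0_2$ is regular if and only if its Hankel matrix has finite rank.*

### 3.2 A bound on conflicts

For the rest of Section 3, let $L\in\Delta^0_2$ be regular, and fix a stratification $W_0\subset\dots\subset W_h$ of $\tau$. For a context $z$, define
$$\pi(z)=\sum_{i=1}^h\operatorname{rank}\big(\varphi\mapsto\varphi z\ \text{ on }W_i/W_{i-1}\big).$$
Then $0\le\pi(z)\le r-1$, and $\pi(zC)\le\pi(z)$ for every context $C$. The learner does not know $\pi$. The next lemma allows it to force $\pi$ down nevertheless.

**Lemma 8.** *Let $z\ne\Box$ be a context and let $e\ge r$. Let $t$ be a tree and $C$ a context with $[C]_L\in A(t)$ in the canonical algebra. If $\tau(z^et)\ne\tau(z^\omega)$, then $\pi(zC)<\pi(z)$.*

*Proof.* Assume that $\pi(zC)=\pi(z)$. Then on each factor $W_i/W_{i-1}$, the action of $C$ is injective on the image of $z$. Since $\mathrm{End}(V_L)$ is finite, there is $p\ge e$ such that $[z^p]_L$ is idempotent. We prove by induction on $i$ that
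$$\varphi(z^pt)=\varphi(z^\omega)\qquad\text{for all }\varphi\in W_i.$$
This is clear for $i=0$. For $i\ge1$ we may assume that $\varphi$ is settled over $W_{i-1}$. By (6), so is $\psi=\varphi z^p$.

If $\psi\in W_{i-1}$, then idempotence and the induction hypothesis give
$$\varphi(z^pt)=\psi(z^pt)=\psi(z^\omega)=\varphi(z^\omega).$$

Otherwise $\psi$ represents a nonzero element of the image of $z$ on $W_i/W_{i-1}$. Hence $\psi C\notin W_{i-1}$, so $t$ is live for $\psi$ over $W_{i-1}$. For every $k$, the context $z^{pk}$ follows $z^\omega$ to depth $k$ and satisfies $\psi z^{pk}=\psi\notin W_{i-1}$. So $z^\omega$ is also live, by (4). Since $\psi$ is settled,
$$\varphi(z^pt)=\psi(t)=0=\psi(z^\omega)=\varphi(z^\omega).$$

This completes the induction, and shows that $\tau(t)-\tau(z^\omega)$ lies in the kernel of $[z]_L^p$. Since $p,e\ge\dim V_L$, this is also the kernel of $[z]_L^e$. Thus $\tau(z^et)=\tau(z^\omega)$. □

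Each decrease of $\pi$ is obtained by appending a context to one copy of $z$. The power $z^e$ is used only in the test. This keeps all contexts of polynomial length when the lemma is applied repeatedly.

### 3.3 Tables

A **table** consists of a nonempty finite set $Q$ of regular trees and a finite set $E$ of contexts with regular side trees, where $\Box\in E$. For a tree $t$, put
$$\mathit{row}(t)=\big(1,(\chi_C(t))_{C\in E}\big).$$
For regular $t$ this is obtained with $|E|$ membership queries. We require the rows of the members of $Q$ to be linearly independent, and write $V$ for their span. There is a linear map $\rho$ with $\mathit{row}(t)=\rho(\tau(t))$ for all $t$, so $|Q|\le r$.

The table is **closed** if $\mathit{row}(a(q_1,\dots,q_d))\in V$ for all $a\in\Sigma$ and $q_j\in Q$. If it is not, we can add an offending tree to $Q$. A closed table defines an algebra on $V$ by
$$\delta_a(\mathit{row}(q_1),\dots,\mathit{row}(q_d))=\mathit{row}(a(q_1,\dots,q_d)).$$
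Here $\mathbf 1$ is the first coordinate. We let $\alpha$ be the coordinate of $\Box$.

A regular tree $u=a(u_1,\dots,u_d)$ is a **defect** of a closed table if either some $\mathit{row}(u_j)$ lies outside $V$, or
$$\mathit{row}(u)\ne\delta_a(\mathit{row}(u_1),\dots,\mathit{row}(u_d)).$$
The following is the usual refinement step for multiplicity tree automata [9, 14].

**Lemma 9.** *Given a defect $u$, one can enlarge the table in polynomial time by adding an immediate subtree of $u$ to $Q$ and at most one context to $E$.*

*Proof.* If some $\mathit{row}(u_j)\notin V$, add $u_j$ to $Q$. Otherwise write $\mathit{row}(u_j)=\sum_{q\in Q_j}\mathit{row}(q)$ with $Q_j\subseteq Q$. The first coordinate shows that $|Q_j|$ is odd. For each $j$ and each context
$$G=a(q_1,\dots,q_{j-1},\Box,u_{j+1},\dots,u_d),\qquad q_1,\dots,q_{j-1}\in Q,$$
test whether $\mathit{row}(Gu_j)=\sum_{q\in Q_j}\mathit{row}(Gq)$. If all tests succeeded, expanding the arguments from left to right would show that $u$ is not a defect. So some test fails, necessarily at a coordinate $C\in E$.

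Add $u_j$ to $Q$ and $CG$ to $E$. On the old coordinates, the only nontrivial dependence among the rows was the one given by $Q_j$. It fails on the new coordinate. □

Now let the table be closed, and let $S$ be a finite set of trees that is closed under subtrees and contains no defect. Then $\mathit{row}$ is a run of the table's algebra on $S$.

A **term** is a finite expression formed from symbols of $\Sigma$, with leaves in $Q\cup S$. Common subterms are stored only once. A term denotes a regular tree. It also has a **value** in $V$, computed by the maps $\delta_a$ from the rows of its leaves. If the value of a term differs from the row of its tree, then a minimal subterm with this property denotes a defect. We can find it by querying the rows of all stored subterms.

A **term context** is a context $C$ whose side trees are given as terms. Their values determine a map $[C]\in\mathcal A$ in the table's algebra, and the term $Cs$ has value $[C]\,\mathit{row}(s)$ for $s\in S$. For $\varphi\in V^*$ we abbreviate $\varphi[C]$ to $\varphi C$.

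**Lemma 10.** *Given $s\in S$ and $k\ge0$, one can construct term contexts that follow $s$ to depth $k$ and whose maps form a basis of $A_k(s)$ in the table's algebra. The time and the number of new stored vertices are polynomial in $k$, $|S|$ and $|Q|$.*

*Proof.* We treat all $s\in S$ together. We also construct terms that agree with $s$ on the top $k$ levels and whose values form a basis of $B_k(s)$.

For $k=0$ the terms are the members of $Q$. For the contexts, start with $\Box$ and repeatedly compose with elementary contexts whose side trees are in $Q$, keeping a result only if it enlarges the span. This gives a basis of $\mathcal A$, with at most $|Q|^2$ elements.

To pass from $k$ to $k+1$, substitute the terms and contexts already constructed into (1), and keep bases. This step adds at most $|S|(|Q|+|Q|^2)$ vertices. □

### 3.4 Resolving conflicts

We use two facts from algebra.

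**(F1)** Given square matrices over $\mathrm{GF}(2)$, one can find a common invariant subspace other than zero and the whole space, or determine that none exists, in deterministic polynomial time (Rónyai [18]). Applying this to subspaces and quotients yields a maximal chain of invariant subspaces.

**(F2)** If a ring of $\mathbb F$-linear maps containing the identity acts irreducibly on a nonzero finite space, then for every nonzero $g$ in the ring there is $g'$ in the ring with $\operatorname{tr}(gg')=1$.

Indeed, by Wedderburn's theorems [11] the ring in (F2) consists of all $\mathbb K$-linear maps for some finite field $\mathbb K\supseteq\mathbb F$. So $gg'$ can be given any trace over $\mathbb K$. Its trace over $\mathbb F$ is the image of this under the field trace $\mathbb K\to\mathbb F$, which is surjective.

**Lemma 11.** *Let the table be closed, and let $S$ be finite, closed under subtrees and free of defects. There is a procedure, using only membership queries, that either returns a defect or finds a stratification of the run $\mathit{row}$ on $S$. It runs in time polynomial in $r$ and the size of its input. The number of vertices it creates is polynomial in $r$ and $|S|$ alone.*

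*Proof.* Use (F1) to compute a maximal chain
$$\langle\mathbf 1\rangle=U_0\subset U_1\subset\dots\subset U_b=V^*$$
of invariant subspaces of the table's algebra. Let $\mathcal D$ be a set of term contexts whose maps form a basis of $\mathcal A$, as in Lemma 10. For $e=1,2,\dots$ we make the following attempt, until one does not fail.

The attempt treats each factor $\bar U=U_i/U_{i-1}$ in turn. Liveness refers to the table's algebra and is over $U_{i-1}$.

If every elementary map is zero on $\bar U$, then $U_iA_1(t)\subseteq U_{i-1}$ for every $t$. No tree is live for any functional in $U_i$, so all these functionals are settled and the factor is finished.

Otherwise let $y$ be an elementary context, with side trees in $Q$, that is nonzero on $\bar U$. Perform up to $e$ rounds of the following steps. Each round begins with a term context $y\neq\Box$ that is nonzero on $\bar U$.

1. Choose $D'\in\mathcal D$ such that $z=yD'$ has trace $1$ on $\bar U$. This is possible by (F2) and linearity.

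2. Let $\Psi$ consist of the functionals $\varphi z^eD$, where $\varphi$ ranges over a basis of $U_i$ and $D$ over $\mathcal D$. For each $\psi\in\Psi$, check whether $\psi(\mathit{row}(s))$ has one value $c_\psi$ on all $s\in S$ live for $\psi$. (Take $c_\psi=0$ if there is no such $s$.) If all these checks succeed, the factor is finished.

3. Otherwise choose $\psi=\varphi z^eD\in\Psi$ and $s,s'\in S$, both live for $\psi$, with $\psi(\mathit{row}(s))\neq\psi(\mathit{row}(s'))$. The terms $z^eDs$ and $z^eDs'$ then have different values. Query their rows. If either row differs from the corresponding value, extract a defect and return it.

4. Otherwise the two rows differ from each other. Query $\mathit{row}(z^\omega)$, and exchange $s$ and $s'$ if necessary so that
$$\mathit{row}(z^eDs)\ne\mathit{row}(z^\omega).$$
Apply Lemma 10 to $s$ with $k=2|S|e^2$. Since $s$ is live for $\psi$ and $A(s)\subseteq A_k(s)$, one of the resulting contexts $C$ satisfies $\psi C\notin U_{i-1}$. Replace $y$ by $zDC$.

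The new $y$ is nonzero on $\bar U$, because it sends $\varphi z^{e-1}$ to $\psi C$. The attempt **fails** if, for some factor, all $e$ rounds reach step 4.

Suppose that a factor is finished in step 2. As $z$ has nonzero trace on $\bar U$, it is not nilpotent there, so some $\varphi z^e$ is nonzero in $\bar U$. By irreducibility, $\Psi$ spans $\bar U$. The functionals $\psi+c_\psi\mathbf 1$ are settled over $U_{i-1}$, and together with $U_{i-1}$ they span $U_i$. Hence if every factor is finished, the chain is a stratification.

We next show that an attempt with $e\ge r$ cannot fail. Consider an execution of step 4, now in the canonical algebra of $L$. The tree $s$ has at most $|S|$ distinct subtrees, and $C$ follows it to depth at least $2|S|r^2$. By (4) and Lemma 4, $[C]_L\in A(s)$. By (5), $[DC]_L\in A(Ds)$. Since the rows of $z^eDs$ and $z^\omega$ differ, so do their images under $\tau$. Lemma 8, applied to the tree $Ds$ and the context $DC$, gives
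$$\pi(zDC)<\pi(z)\le\pi(y).$$
Thus step 4 is reached at most $r-1$ times for each factor.

There are therefore at most $r$ attempts, each with at most $r$ factors and at most $r$ rounds per factor. A round adds $O(|S|r^2+r^2)$ to the depth of the hole of $y$, and its queries use at most $r$ copies of $z$. Together with Lemmas 4 and 10, this gives the stated bounds. □

### 3.5 The learning algorithms

*Proof of Theorem 1.* Start with $E=\{\Box\}$, with $Q$ consisting of one constant tree, and with $S=\emptyset$. Repeat the following pass.

1. If the table is not closed, or $S$ contains a defect, enlarge the table and begin a new pass.
2. Run the procedure of Lemma 11. If it returns a defect, enlarge the table by Lemma 9 and begin a new pass.
3. Form the acceptor $M$ from the table's algebra, $\alpha$, and $R=R(S)$ for the run $\mathit{row}$. Ask an equivalence query with $M$. If the answer is "yes", output $M$ and halt. Otherwise add all subtrees of the counterexample to $S$.

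In step 3 the run $\mathit{row}$ on $S$ has a stratification. Lemma 5 gives $K(s)=\{0,\mathit{row}(s)\}$ for every $s\in S$, so $M$ agrees with $L$ on $S$.

Consider two consecutive equivalence queries made with the same table. The second hypothesis is correct on the counterexample to the first, so they differ. They can differ only in $R$, which has therefore grown strictly. Since $\dim R\le r^3$, each table is used for at most $r^3+1$ equivalence queries. Every change of table enlarges $Q$, so there are at most $r$ tables. The algorithm therefore halts after at most $r(r^3+1)$ equivalence queries and $O(r^4)$ passes.

If the counterexamples so far have size at most $m$, then $|S|=O(r^4m)$. Store all counterexamples and terms in one graph. The members of $Q$, and the side trees of the contexts in $E$, are vertices of this graph. There are at most $r$ contexts in $E$, each with its hole at depth less than $r$. By Lemma 11, a pass adds a number of vertices polynomial in $r$ and $|S|$, regardless of the current size of the graph. Hence the graph, every query, and the running time are polynomially bounded in $r$ and $m$. □

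*Proof of Theorem 2.* For a set $T$ of trees, write
$$T^+=\{a(t_1,\dots,t_d):a\in\Sigma,\ t_j\in T\}.$$
If $T$ is closed under subtrees, then so is $T^+$, and $T\subseteq T^+$.

The learner keeps a table, initialized as above, and the set $S$ of subtrees of the examples seen. After each example it enlarges the table until it is closed and $S^{++}$ contains no defect. It then outputs the acceptor $M$ with the table's algebra, $\alpha$, and $R=R(S)$, presented by its reduced echelon basis. Each update takes polynomial time. The conjecture changes only when $Q$ or $R$ grows, so there are $O(r^4)$ changes.

Call a tree $t$ **useless** if $Ct\notin L$ for every context $C$. The useless trees are exactly those on which every $\chi_C$ vanishes, so they form at most one class of $\tau$. Let $T$ be the set of subtrees of regular members of $L$. By Section 2.1, every tree has the same image under $\tau$ as some regular tree. Replacing side trees by such regular trees shows that $T$ consists of all regular trees that are not useless.

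We claim that $\tau(T^+)$ spans $V_L$. It suffices to show that if there is a useless tree, then there is one in $T^+$. Suppose not. Then $a(t_1,\dots,t_d)$ is not useless whenever no $t_j$ is useless. Since $L$ is nonempty, the trees that are not useless are dense. The useless trees are also dense, because a tree with a useless subtree is useless. But each class of $\tau$ is in $\Delta^0_2$, so by the Baire category theorem it cannot be both dense and have dense complement. This proves the claim.

Choose at most $r$ trees of $T^+$ whose images span $V_L$, and collect their immediate subtrees. Add at most $r^3$ trees of $T$ whose generators span $R(T)$, taken in the canonical algebra. For each tree collected, choose a regular member of $L$ that contains it as a subtree. This gives at most $dr+r^3$ examples. Suppose that they have all appeared.

Then $\tau(S^+)$ spans $V_L$. Since $S^{++}$ contains no defect, $\rho$ maps $V_L$ onto $V$, and
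$$\rho(\delta_a(x_1,\dots,x_d))=\delta_a(\rho x_1,\dots,\rho x_d)$$
holds for all $x_j\in\tau(S^+)$. By multilinearity it holds throughout $V_L$.

Suppose that $\rho x=0$. Then $\mathbf 1(x)=0$. Also $\rho([C]_Lx)=0$ for every context $C$, so $\chi_C(x)=\alpha(\rho([C]_Lx))=0$. Thus $x=0$. It follows that $\rho$ is an isomorphism of algebras that preserves $\alpha$. Under it, the space $R$ of the conjecture is $R(T)$.

Apply Lemma 5 to the run $\tau$ on all trees, which has a stratification by Lemma 6. Part 2 gives $L(M)\subseteq L$. Part 1, with $S'=T$, shows that $M$ accepts every regular member of $L$. Both languages are regular, so $L(M)=L$. The table now has no defects at all and $R$ cannot grow, so the conjecture is final. □

## A Appendix: The scope of Theorem 1

### A.1 The next Borel classes

For ω-words, the regular languages in $\Pi^0_2$ and $\Sigma^0_2$ are the deterministic Büchi languages (DBW) and the deterministic co-Büchi languages (DCW), respectively [12]. With size measured by rank, Theorem 1 extends to neither class.

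**Proposition 12.** *Neither DBW nor DCW is learnable from membership and equivalence queries in time polynomial in $\mathit{size}(L)$ and the size of the largest counterexample, whatever hypotheses are allowed.*

*Proof.* For $X\subseteq\{0,1\}^k$, let $L_X$ consist of the ω-words over $\{0,1,\#\}$ with infinitely many occurrences of factors $\#x\#$ with $x\in X$. This language is in DBW. Membership is unaffected by adding a finite prefix, so $\mathit{size}(L_X)\le1$.

An adversary decides the elements of $X$ as queries arrive. On a membership query $uv^\omega$, it excludes from $X$ each undecided $x$ such that $\#x\#$ occurs in $v^\omega$, and answers accordingly. This decides at most $|v|$ strings. On an equivalence query, it takes one undecided $x$, decides it so that the hypothesis is wrong on $(\#x)^\omega$, and returns that word.

All these counterexamples have size at most $k+1$. The learner cannot finish while a string remains undecided, so it takes $\Omega(2^k)$ steps. The complements of the $L_X$ also have size at most $1$, and give the result for DCW. □

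The same argument applies for every arity, by imposing the condition on the leftmost path. The resulting languages have size at most $2$.

### A.2 Bi-ω-languages

Let $L\subseteq\Sigma^{\mathbb Z}$ be shift invariant. Define its **rank** to be the rank over $\mathbb F$ of the matrix whose entry for a left-infinite word $x$ and a right-infinite word $y$ records whether $xy\in L$. A sofic shift is the set of labels of bi-infinite paths in a finite labeled graph. It is closed, and its rank is at most the number of distinct sets $\{y:xy\in L\}$, which is finite. Here membership queries and counterexamples are words that are ultimately periodic in both directions.

**Corollary 13.** *The shift invariant bi-ω-languages of finite rank in $\Delta^0_2$, including all sofic shifts, are learnable from membership and equivalence queries in time polynomial in the rank and the size of the largest counterexample.*

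*Proof.* Take $d=2$. To a tree $t$ associate the bi-ω-word $w(t)$ with letters $w(t)_i=t(2^i)$ and $w(t)_{-i}=t(1^i)$ for $i\ge0$. This map is continuous, so $L'=\{t:w(t)\in L\}$ is in $\Delta^0_2$.

Let $L$ have rank $n$, and consider $\chi_C$ for the language $L'$ and a context $C\ne\Box$. If the hole lies on the rightmost path, $\chi_C$ is given by a row of the matrix of $L$. If it lies on the leftmost path, $\chi_C$ is given by a column. Otherwise $\chi_C$ is constant. Hence $\mathit{size}(L')\le2n+2$, and $L'$ is regular by Theorem 7.

Run the algorithm of Theorem 1 on $L'$, answering a membership query about $t$ by one about $w(t)$. For a bi-ω-word $w$, let $t_w$ be the tree that carries $w$ on its two outer paths and a fixed letter elsewhere. Interpret an acceptor $M$ as the hypothesis $\{w:t_w\in L(M)\}$.

If this hypothesis equals $L$, stop. Otherwise, since the trees $t_w$ form a regular language, there is a counterexample that is ultimately periodic in both directions. For any such counterexample $w$, the tree $t_w$ is a counterexample for $L'$ whose size is linear in that of $w$. The bounds of Theorem 1 therefore apply. □
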